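# The Second-Order Term of Variable-to-Fixed Length Lossy Coding for Positive Markov Sources at Regular Distortion Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study lossy compression, under an average distortion constraint, of a finite-order Markov source whose transition probabilities are all positive. The alphabets and the distortion measure are finite. We show that the least log-size of a variable-to-fixed length dictionary with mean phrase length $N$, and the least mean length of a fixed-to-variable length code of blocklength $N$, both equal $NR(D)+\frac12\ln N+o(\ln N)$. This holds at interior distortion levels under a curvature condition, which is satisfied whenever $R''(D)>0$ and at almost every slope of the rate-distortion curve. The lower bound needs only that $R$ is not affine between $D$ and the zero-rate distortion. The proofs use no formula for $R(D)$ or for an optimal test channel.

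## I. Introduction

A variable-to-fixed length (VF) code cuts the source into phrases and describes each phrase by its index in a dictionary of $M$ words. Tunstall [1] constructed optimal lossless dictionaries for memoryless sources, and Savari and Gallager [2] extended the analysis to sources with memory. Ziv [3] showed that, for Markov sources, lossless VF codes can outperform the best fixed-to-variable length (FV) codes.

Truong and Tan [4] formulated a lossy VF problem in which the phrase ends at a stopping time of mean $N$; see also Iri [5]. They left open the order of the second-order term, and they asked whether lossy VF and FV codes have different limits for Markov sources.

For memoryless sources, the redundancy of block codes under an average distortion constraint is well understood. Pilc [6] and Zhang, Yang and Wei [7] found the overhead of $\frac12\ln N$ nats per block, and Fan [8] recently determined the exact coefficient on general alphabets. These analyses start from a single-letter optimal test channel.

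For a finite-alphabet Markov source no such channel is available. Gray [9] computed $R(D)$ at small distortions, but at larger distortions no formula is known even for the binary symmetric Markov source. The bound of Wyner and Ziv [10], combined with the one-shot code of Li and El Gamal [11], shows that the least mean length of an FV code satisfies
$$NR(D)\le L^*_{\rm fv}(N,D)\le NR(D)+\ln N+O(1).\tag{1}$$
Recent work on sources with memory [12], [13] concerns the dispersion under an excess-distortion constraint. Outside Gray's range, we know of no earlier proof that the overhead in (1) is even unbounded.

This paper determines the logarithmic term for both VF and FV codes, for Markov sources with positive transitions and under a curvature condition on $R$. Its coefficient is $\frac12$ in both cases.

The main work is the converse. Sriramu and Wagner [14] showed, for memoryless channel synthesis, that the logarithmic overhead is governed by whether the information density fluctuates given the output. We study the information density of the code itself. A nearly optimal code leaves only a bounded amount of dependence between adjacent stretches of the source, up to lengths $N^{1-o(1)}$. This forces the information density to spread like a random walk over all these scales, and a deterministic encoder must pay for the entropy of that spread.

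## II. Problem Setting

Let $\{V_i\}$ be a stationary source on a finite alphabet $\mathcal V$, with word probabilities $P$ and entropy rate $h$. The reproduction alphabet $\hat{\mathcal V}$ is finite. The distortion measure is finite, and we scale it so that $d:\mathcal V\times\hat{\mathcal V}\to[0,1]$. For words of equal length, $d(v,y)=\sum_i d(v_i,y_i)$. Information is measured in nats, and intervals of indices consist of integers.

**Definition 1.** A *VF code of size $M$* consists of:

- a dictionary of at most $M$ nonempty finite words over $\hat{\mathcal V}$;
- a stopping time $\tau$ of the filtration $\{\sigma(V^n)\}$;
- a function $W$ of $V^\tau$ whose value is a dictionary word of length $\tau$.

It is an *$(M,N,D)$-code* if $\mathbb E\tau\ge N$ and $\mathbb E\,d(V^\tau,W)\le D\,\mathbb E\tau$.

As in [4], we consider a single phrase. Our definition differs from theirs in two respects. First, the decoder learns $\tau$ only from the index. Second, we constrain the average distortion, because allowing an excess-distortion probability $\varepsilon>0$ makes the problem degenerate.

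To see the degeneracy, take Hamming distortion and a word $u$ with $0<P(u)\le\varepsilon$. Stop at time $|u|$ and send the block exactly, unless it equals $u$; in that case stop at time $\lceil N/P(u)\rceil$. The dictionary has bounded size and $\mathbb E\tau=N+O(1)$. Thus the formula $(1-\varepsilon)R(D)$ stated in [4] cannot hold under its definition. We do not use that formula.

Let $M^*_{\rm vf}(N,D)$ be the least $M$ for which an $(M,N,D)$-code exists. Let $L^*_{\rm fv}(N,D)$ be the least mean length, in nats, of a binary prefix code for $V^N$ with mean distortion at most $ND$.

Put $D_{\min}=\mathbb E\min_y d(V_1,y)$ and $D_{\max}=\min_y\mathbb E\,d(V_1,y)$. The rate-distortion function $R$ is convex, and it is positive exactly for $D<D_{\max}$. For a slope $\mu\ge0$, define
$$F_m(\mu)=\min_{P_{Y|V^m}}\big\{I(V^m;Y)+\mu\,\mathbb E\,d(V^m,Y)\big\},\qquad F(\mu)=\min_{D'}\{R(D')+\mu D'\}.$$
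The function $F$ is concave, and $F=\lim_m F_m/m=\inf_m F_m/m$. Our assumptions are as follows.

- **(A1)** The source is Markov of some finite order $\ell\ge1$, and every transition probability is at least $p_0>0$.
- **(A2)** $D_{\min}<D<D_{\max}$, and there is $\lambda>0$ with $R(D)+\lambda D=F(\lambda)<\lambda D_{\max}$.
- **(A3)** For this $\lambda$ and some $A<\infty$, we have $F(\lambda+t)\ge F(\lambda)+tD-At^2$ for $|t|\le\lambda/2$.

Assumption (A1) is in force throughout. With $B=\ell\ln(1/p_0)$, it gives
$$e^{-B}\le\frac{P(uv)}{P(u)P(v)}\le e^B,\qquad mh\le H(V^m)\le mh+B,\qquad I(V_S;V_{\mathbb Z\setminus S})\le2B\tag{2}$$
for all words $u,v$ and all intervals $S$.

For each $m$ and $\mu>0$, fix an optimal output distribution $q_m$ for $F_m(\mu)$ and put
$$\jmath^\mu_m(v)=-\ln\sum_yq_m(y)e^{-\mu d(v,y)}\ge0,\qquad \imath(v,y)=\jmath_m^\mu(v)-\mu d(v,y).$$
The optimality conditions [15] state that $q_m(y)e^{\imath(v,y)}$ is an optimal channel, that $\mathbb E\jmath^\mu_m=F_m(\mu)$, and that
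$$\mathbb E\exp\big(\jmath^\mu_m(V^m)-\mu d(V^m,y)\big)\le1\quad\text{for every }y.\tag{3}$$
For an interval $S$, write $\jmath_S=\jmath^\mu_{|S|}(V_S)$, with $\jmath_\emptyset=0$. The letter $C$ denotes constants that may change from line to line.

**Lemma 1.** *Let $\mu$ range over a bounded set and let $p\ge2$.*

*(a) Cut $[1,m]$ into $K$ intervals, and let $J^\mu$ be the sum of $\jmath_S$ over them. For every $y$,*
$$\mathbb Ee^{J^\mu-\mu d(V^m,y)}\le e^{BK},\qquad\mathbb Ee^{J^\mu-\jmath^\mu_m}\le e^{BK},\qquad\mathbb Ee^{\jmath^\mu_m-J^\mu}\le1.$$

*(b) We have $mF\le F_m\le mF+B$, $\ |\mathbb E[\jmath_{(t,t+m]}\mid V^t]-mF|\le C$, and $\|\jmath^\mu_m-mF\|_p\le C_p\sqrt m$.*

*(c) If $\xi_1,\dots,\xi_K$ are functions of the source on consecutive disjoint intervals, then $\|\sum_k(\xi_k-\mathbb E\xi_k)\|_p\le C_p\sqrt K\max_k\|\xi_k\|_p$.*

The proof is in Appendix A.

## III. Main Results

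**Theorem 1.** *Under (A1) and (A2), both $\ln M^*_{\rm vf}(N,D)$ and $L^*_{\rm fv}(N,D)$ are at least*
$$NR(D)+\big(\tfrac12-o(1)\big)\ln N.$$
*If (A3) also holds, then*
$$\ln M^*_{\rm vf}(N,D)=NR(D)+\tfrac12\ln N+o(\ln N),$$
$$L^*_{\rm fv}(N,D)=NR(D)+\tfrac12\ln N+o(\ln N).$$

*Proof.* The upper bounds are Lemma 6 in Section IV. The lower bounds follow from Lemma 7 in Section V. ∎

We comment on the scope of the theorem.

- It answers both questions of [4] in the setting of Definition 1. Under (A1)–(A3), the second-order term is logarithmic, and VF and FV codes agree to that order. They agree to first order for every $D\in(D_{\min},D_{\max})$ under (A1) alone, by (9) below and the block coding theorem.
- For $D\in(D_{\min},D_{\max})$, assumption (A2) can fail only if $R$ is affine on $[D,D_{\max}]$. Some such condition is needed. For memoryless sources, the FV coefficient drops below $\frac12$ when an optimal channel has uninformative outputs [8].
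- Assumptions (A2) and (A3) hold at every interior $D$ where $R''(D)$ exists and is positive. Since a concave function is twice differentiable almost everywhere, they also hold at $D=F'(\lambda)$ for almost every $\lambda$ for which this $D$ is interior.
- Consider a binary symmetric Markov source with crossover probability in $(0,1)$ and Hamming distortion. Here $0<R(D)\le\ln2-H_{\rm b}(D)$ on $(0,\frac12)$, so $R$ has no affine piece ending at $\frac12$. The lower bound therefore holds for every $D\in(0,\frac12)$.
- The lower bound also covers fixed-length block codes, and codes that keep every phrase within distortion $D$. We do not prove matching upper bounds for those classes.
- The theorem leaves open whether VF codes have an advantage within the $o(\ln N)$ term.

## IV. Achievability

We first construct codes at a fixed slope. Lemmas 5 and 6 then pass to a fixed distortion.

Call a slope $\mu\in[1/A,A]$ *$A$-regular* if $D_\mu=F'(\mu)$ exists, if $R_\mu=F(\mu)-\mu D_\mu\ge1/A$, and if
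$$F(\mu+t)\ge F(\mu)+tD_\mu-At^2\qquad\text{for }|t|\le\mu/2.$$
All estimates in Lemmas 2–4 are uniform over $A$-regular slopes.

**Lemma 2.** *Let $\mu$ be $A$-regular, $p\ge2$ and $\epsilon>0$. Under the optimal channel of length $m$,*
$$\|\imath-mR_\mu\|_p\le Cm^{1/2+\epsilon}.$$

*Proof.* Let $d^s_m$ be the distortion across the optimal channel of slope $s$. Put $c=\mu/2$ and
$$\sigma_m=\sup_{|s-\mu|\le c/\sqrt m}\frac{\|d^s_m-mD_\mu\|_p}{\sqrt m}.$$
By Lemma 1(b), it suffices to prove $\sigma_m\le Cm^\epsilon$.

Cut $[1,m]$ into $K$ intervals. Under the channel of slope $s$,
$$J^{s+t}-J^s-td^s_m=\big(J^{s+t}-(s+t)d^s_m-\imath\big)+\big(\jmath^s_m-J^s\big).$$
By Lemma 1(a), the exponentials of the two brackets have means at most $e^{BK}$ and $1$. Hence
$$\big\|(J^{s+t}-J^s-td^s_m)^+\big\|_p\le CK.\tag{4}$$
Apply (4) to one interval of length $b$, and then again with $s$ and $s+t$ exchanged. If both slopes are within $c/\sqrt b$ of $\mu$, we obtain
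$$\|\jmath^{s+t}_b-\jmath^s_b-tbD_\mu\|_p\le2|t|\sqrt b\,\sigma_b+C.\tag{5}$$

Now let $K\ge8$ and $m\ge2K$, and use intervals of length at most $2m/K$. Take $|s-\mu|\le c/\sqrt m$ and $t=\pm c/\sqrt m$. Then (5) applies to each interval, so Lemma 1(c) bounds the centered $L^p$ norm of $J^{s+t}-J^s$ by
$$C\max_{b\le2m/K}\sigma_b+C\sqrt K.$$
Lemma 1(b), concavity and regularity give
$$\mathbb E[J^{s+t}-J^s]\ge m\big(F(s+t)-F(s)\big)-BK\ge tmD_\mu-CK.$$
Combining these bounds with (4), for both signs of $t$, yields
$$\sigma_m\le C_1\Big(K+\max_{b\le2m/K}\sigma_b\Big),$$
where $C_1$ does not depend on $K$. Choose $K$ so that $C_1(2/K)^\epsilon\le\frac12$. Since $\sigma_m\le\sqrt{2K}$ for $m<2K$, induction completes the proof. ∎

The FV construction sorts codewords by information density, in the spirit of [14].

**Lemma 3.** *If $\mu$ is $A$-regular, there are FV codes of blocklength $n$, with all codeword lengths $O(n)$, such that*
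$$\mathbb E\,\mathrm{len}+\mu\,\mathbb Ed\le nF(\mu)+\big(\tfrac12+o(1)\big)\ln n.$$

*Proof.* Fix $\alpha\in(\frac12,1)$. For each integer $l$ with $|l-nR_\mu|\le n^\alpha+1$, draw $\lceil e^l\ln^2n\rceil$ words independently from $q_n$. A word $y$ in list $l$ is *acceptable* for $v$ if $\lceil\imath(v,y)\rceil=l$.

Each draw for list $l$ is acceptable with probability at least $e^{-l}\,\mathbb P(\lceil\imath\rceil=l\mid v)$, where $\mathbb P$ refers to the optimal channel. The probability that no word is acceptable for $V^n$ is therefore at most
$$e^{-(\ln^2n)/2}+2\,\mathbb P(|\imath-nR_\mu|>n^\alpha)=O(n^{-2}),$$
by Lemma 2. In that event, send a flag for a default word.

Otherwise, describe the list and the index of an acceptable word, using $l+\alpha\ln n+O(\ln\ln n)$ nats. Such a word satisfies $l+\mu d\le\jmath^\mu_n(v)+1$. Take expectations, use Lemma 1(b), and fix lists that perform at least as well as the average. Finally, let $\alpha\downarrow\frac12$. ∎

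A VF code must spend almost the same amount of information on every phrase. We arrange this by appending progressively shorter blocks until a fixed budget is nearly exhausted. Their lengths are chosen from coarse grids, so that describing all of them costs only about $\frac12\ln N$ nats.

**Lemma 4.** *If $\mu$ is $A$-regular, there are VF codes of size $M$, with $C^{-1}\ln M\le\tau\le C\ln M$, such that*
$$\ln M+\mu\,\mathbb Ed\le F(\mu)\,\mathbb E\tau+\big(\tfrac12+o(1)\big)\ln\ln M.$$

*Proof.* Fix $\frac12<\alpha<\alpha'<1$. Put $\gamma=\ln M-\alpha'\ln\ln M$ and $a_k=\gamma^{\alpha^k}$. Let $k^*$ be the first $k$ with $a_k\le\sqrt{\ln\gamma}$, so that $k^*=O(\ln\ln\gamma)$.

*An ideal experiment.* Start with the budget $\gamma_1=\gamma$. At stage $k\le k^*$ the remaining budget will satisfy $\gamma_k\in[a_{k-1},4a_{k-1}]$. Let $m_k$ be the largest multiple of $\lfloor a_k/R_\mu\rfloor$ with $m_kR_\mu\le\gamma_k-2a_k$. Pass the next $m_k$ source symbols through the optimal channel, and let $\imath_k$ be the resulting value of $\imath$.

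- If $|\imath_k-m_kR_\mu|\le a_k$, the stage succeeds. Set $\gamma_{k+1}=\gamma_k-\imath_k$, which lies in $[a_k,4a_k]$.
- Otherwise the stage fails. Replace its output by a fixed word of length $m_k$ and stop.

By (2) and Lemma 2 with $p$ large, stage $k$ fails with probability at most $a_{k-1}^{-6}$ once $M$ is large.

An outcome $\omega$ records the lengths, the outputs, and whether a failure occurred. It determines a reproduction word, whose length we denote by $|\omega|$. Let $Q(\omega)$ be the product of the probabilities $q_{m_k}$ of the outputs of its successful stages. The conditional probability $P(\omega\mid v)$ depends only on the first $|\omega|$ source symbols, and
$$P(\omega\mid v)\le e^\gamma Q(\omega).\tag{6}$$
The length $m_1$ is fixed, and for $k\ge2$ the length $m_k$ has at most $8a_{k-1}/a_k$ possible values. Thus the total mass of $Q$ satisfies
$$\|Q\|\le(k^*+1)\,8^{k^*}a_1\le\gamma^\alpha(\ln\gamma)^C.$$

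Let $n^*=O(\gamma)$ exceed every possible $|\omega|$, and put $t_k=m_1+\dots+m_k$. For each executed stage define
$$\Delta_k=\jmath_{(t_{k-1},t_k]}+\jmath_{(t_k,n^*]}-\jmath_{(t_{k-1},n^*]},$$
and set $\Delta_k=0$ for the other stages. The length $m_k$ is chosen before its block is read, so (2) and Lemma 1(a) give $\mathbb Ee^{\Delta_k}\le C$.

On a successful stage, $\imath_k$ plus $\mu$ times the distortion equals $\jmath_{(t_{k-1},t_k]}$. Summing and telescoping, we find that whenever $P(\omega\mid v)>0$,
$$\gamma+\mu d\le\jmath_{(0,n^*]}-\jmath_{(|\omega|,n^*]}+4a_{k^*}+\sum_k\big(\Delta_k+Ca_{k-1}\mathbb 1\{k\text{ fails}\}\big).\tag{7}$$

*The code.* Draw $\lceil e^\gamma\|Q\|\ln^2\gamma\rceil$ entries independently from $Q/\|Q\|$, and attach to each an independent uniform mark in $[0,1]$. For large $M$ there are fewer than $M$ entries. An entry $\omega$ *fires* at time $|\omega|$ if its mark is less than $P(\omega\mid v)/(e^\gamma Q(\omega))$.

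The encoder stops when the first entry fires and sends that entry, breaking ties by index. If none fires, it stops at $n^*$ and sends a default word. This defines a stopping time $\tau$.

By (6), each entry fires with probability $1/(e^\gamma\|Q\|)$ for every $v$. So none fires with probability at most $e^{-\ln^2\gamma}$, and this event contributes $o(1)$ to the expectations below. Off this event, a union bound shows that the joint law of the source and the chosen entry is at most $2\ln^2\gamma$ times the law in the ideal experiment.

It follows from Jensen's inequality that each $\Delta_k$ has mean at most $C\ln\ln\gamma$ under the code. The failure terms in (7) have total mean $o(1)$, because $a_{k-1}>\sqrt{\ln\gamma}$. Since $\tau$ is a stopping time, Lemma 1(b) gives
$$\mathbb E\big[\jmath_{(0,n^*]}-\jmath_{(\tau,n^*]}\big]\le F(\mu)\,\mathbb E\tau+C.$$
Hence $\gamma+\mu\mathbb Ed\le F(\mu)\mathbb E\tau+O(\sqrt{\ln\gamma})$. Some fixed choice of entries and marks does at least as well. Let $\alpha'\downarrow\frac12$. ∎

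**Lemma 5.** *Under (A1)–(A3), there are $A'$ and $t_0>0$ such that, for every $|t|\le t_0$, the closed interval between $\lambda+t$ and $\lambda+2t$ contains an $A'$-regular slope.*

The proof is in Appendix B. The next lemma also uses Lemma 7, whose proof does not depend on this section.

**Lemma 6.** *Under (A1)–(A3), both $\ln M^*_{\rm vf}(N,D)$ and $L^*_{\rm fv}(N,D)$ are at most $NR(D)+(\frac12+o(1))\ln N$.*

*Proof.* Consider the finitely many VF codes of size $M$ with $C^{-1}\ln M\le\tau\le C\ln M$, where $C$ is large. For each code put
$$\beta=\mathbb Ed-D\,\mathbb E\tau,\qquad r=\ln M-R(D)\,\mathbb E\tau.$$
Let $g(\mu)$ be the minimum of $r+\mu\beta$ over these codes. It is a concave function.

Since $F(\mu)\le R(D)+\mu D$, Lemma 4 gives $g(\mu)\le(\frac12+o(1))\ln\ln M$ at all $A'$-regular slopes. Together with Lemma 7, this gives $g(\lambda)=(\frac12+o(1))\ln\ln M$.

The dictionary of all words of length $\lfloor\ln M/\ln|\hat{\mathcal V}|\rfloor$ attains distortion $D_{\min}<D$. Hence there is a constant $\mu_1>\max(\lambda,2t_0)$ such that $g(\mu)+\mu<0$ for all $\mu\ge\mu_1$ and all large $M$.

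Let $\mu^*\in[0,\mu_1]$. Lemma 5 provides an $A'$-regular slope $\mu=\lambda+\theta(\mu^*-\lambda)$ with $t_0/\mu_1\le\theta\le1$. By concavity,
$$g(\mu^*)\le g(\lambda)+\frac{g(\mu)-g(\lambda)}{\theta}\le\big(\tfrac12+o(1)\big)\ln\ln M.$$
Thus $\sup_{\mu\ge0}(g(\mu)+\mu)$ obeys the same bound. By linear programming duality, some mixture of two codes has mean $\beta\le-1$ and mean $r\le(\frac12+o(1))\ln\ln M$.

To remove the randomization, assign each source prefix of length $n_0=\lceil C^{-1}\ln M\rceil$ independently to one of the two codes, using the mixture probabilities. The result is a deterministic code of size $2M$. Its values of $\beta$ and $r$ have variance $O\big((\ln M)^2(1-p_0)^{n_0}\big)=o(1)$. Some assignment therefore has $\beta\le0$ and $r\le(\frac12+o(1))\ln\ln M$. For any $\epsilon>0$, taking $M=\lceil N^{1/2+\epsilon}e^{NR(D)}\rceil$ gives $\mathbb E\tau\ge N$ for large $N$.

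For FV codes, repeat the argument with Lemma 3, $\beta=\mathbb Ed-ND$, $r=\mathbb E\,\mathrm{len}-NR(D)$ and $n_0=N$, among codes whose lengths are at most $CN$. One extra bit identifies which of the two codes is used. ∎

## V. Converse

In this section, $\lambda>0$ satisfies $F:=F(\lambda)<\lambda D_{\max}$. Assumption (A3) is not used.

**Lemma 7.** *Uniformly over FV codes of blocklength $n$ and over VF codes of size $M$, respectively,*
$$\mathbb E\,\mathrm{len}+\lambda\mathbb Ed\ge nF+\big(\tfrac12-o(1)\big)\ln n,$$
$$\ln M+\lambda\mathbb Ed\ge F\,\mathbb E\tau+\big(\tfrac12-o(1)\big)\ln\ln M.$$

We deduce this from a statement about test channels. Let $U$ be a finite-valued variable, jointly distributed with $V^n$, that determines a reproduction $\hat V^n$. Its *excess* is
$$e_n=I(V^n;U)+\lambda\,\mathbb E\,d(V^n,\hat V^n)-nF.$$
Call a value $u$ *flat* if the nonzero values of $v\mapsto P(u\mid v)$ differ by a factor of at most $e^B$.

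**Lemma 8.** *For any sequence of such channels with $\mathbb P(U\text{ is flat})\to1$, we have $\liminf e_n/\ln n\ge\frac12$.*

*Proof of Lemma 7.* For an FV code, let $U$ be the codeword. Every value is flat, and $\mathbb E\,\mathrm{len}\ge I(V^n;U)$.

For a VF code, put $r=H(W)+\lambda\mathbb Ed-F\mathbb E\tau$. Choose $n^*$ larger than every word length. Pass $V_{(\tau,n^*]}$ through the optimal channel, and let $T$ consist of $W$ and the channel output. Write $d_S$ for the resulting distortion on an interval $S$. By Lemma 1(b),
$$I(V^{n^*};T)+\lambda\mathbb Ed_{[1,n^*]}\le H(W)+\lambda\mathbb Ed_{[1,\tau]}+\mathbb E\jmath_{(\tau,n^*]}\le n^*F+r+C.\tag{8}$$
The left side is at least $n^*F$. Hence
$$H(W)+\lambda\mathbb Ed\ge F\,\mathbb E\tau-C.\tag{9}$$
This step is valid at every positive slope.

Let $n=\lfloor\ln M/\ln\ln M\rfloor$, and take $n^*>n$. We may assume that $\ln M+\lambda\mathbb Ed\le F\mathbb E\tau+\frac12\ln\ln M$. Then (9) gives $H(W)\ge\ln M-\ln\ln M$ for large $M$. On the other hand,
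$$H(W)\le\ln2+n\ln|\hat{\mathcal V}|+\mathbb P(\tau\ge n)\ln M.$$
Thus $\mathbb P(\tau\ge n)\to1$.

Set $U=(T,V_{(n,n^*]})$. Subtract from (8) the inequality
$$I(V_{(n,n^*]};T)+\lambda\mathbb Ed_{(n,n^*]}\ge(n^*-n)F,$$
and use (2). This gives $e_n\le r+C$.

If $u$ has $\tau\ge n$, then $P(u\mid v^n)$ is the product of an indicator, the probability $P(v_{(n,n^*]}\mid v^n)$, and a factor that does not depend on $v^n$. By (A1), such a value $u$ is flat. Lemma 8 now gives $r\ge(\frac12-o(1))\ln\ln M$. ∎

Under (A2), we have $F-\lambda D=R(D)>0$. For an $(M,N,D)$-code, (9) gives $\ln M\ge NR(D)-C$. Lemma 7 then yields both lower bounds of Theorem 1.

It remains to prove Lemma 8. We may assume that $e_n\le\ln n$. We repeatedly use two elementary facts:

- A log-likelihood ratio $\xi$, evaluated under the law in its numerator, satisfies $\mathbb E|\xi|\le\mathbb E\xi+1$.
- An integer-valued variable $\Delta$ satisfies $H(\Delta)\le\ln(1+\mathbb E|\Delta|)+2$.

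### A. A stationary version with bounded memory

Cut the two-sided source into blocks of length $n$, starting at an independent uniform phase. Apply the channel to the blocks independently. Let $Z$ record the phase and all the outputs. The joint law of the source and $Z$ is shift-invariant, and $Z$ determines a reproduction of every symbol. Let $\bar D$ be the mean distortion per symbol.

The increments of $H(V^m\mid Z)$ decrease to a limit $\bar h$. Hence
$$\Phi(m)=H(V^m\mid Z)-m\bar h$$
is nonnegative and nondecreasing. Also,
$$e(m):=I(V^m;Z)+\lambda m\bar D-mF\ge0.$$

Apply the chain rule over many complete blocks, and condition each block additionally on all source symbols outside it. By (2), this gives $n\bar h\ge H(V^n\mid U)-2B$. Using (2) again, for large $n$ we obtain
$$\Phi(m)+e(m)\le B+\frac{m(e_n+2B)}n\le B+1\qquad\text{for }m\le m^*:=\Big\lfloor\frac n{\ln^2n}\Big\rfloor.\tag{10}$$

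For finite disjoint sets $S$ and $G$, define
$$\psi_S=\ln\frac{P(V_S\mid Z)}{P(V_S)},\qquad\psi_{S|G}=\psi_{S\cup G}-\psi_G.$$
Suppose that $S\subset T$ are intervals with $|T|\le m^*$, and that $G\subset T\setminus S$. Then
$$I(V_S;V_G\mid Z)\le C,\qquad\mathbb E|\psi_{S|G}-\psi_S|\le C.\tag{11}$$
Indeed, $S$ cuts $T$ into three intervals. The first quantity is at most the sum of their values of $\Phi$, minus $\Phi(|T|)$. The variable $\psi_{S|G}-\psi_S$ is the difference of two log-likelihood ratios, with means $I(V_S;V_G\mid Z)$ and $I(V_S;V_G)$.

### B. The information density is not concentrated

Let $\mathcal Q_l(\xi)=\sup_a\mathbb P(a\le\xi\le a+l)$, and write $\mathcal Q=\mathcal Q_1$. The conditional version $\mathcal Q(\xi\mid X)$ is a function of $X$.

We use Kesten's form [16] of the Kolmogorov–Rogozin inequality. For independent $\xi_i$ and $0<l\le L$,
$$\mathcal Q_L\Big(\sum_i\xi_i\Big)\le\frac{C\,L\,\max_i\mathcal Q_L(\xi_i)}{l\,\sqrt{\sum_i(1-\mathcal Q_l(\xi_i))}},\tag{12}$$
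where $C$ is an absolute constant.

**Lemma 9.** *For every $\eta>0$ there is $b_0$ such that, for all large $n$ and all $S,G$ as in (11) with $|S|\ge b_0$,*
$$\mathbb E\,\mathcal Q(\psi_{S|G}\mid Z,V_G)\le\eta.$$

*Proof.* Write $F/\lambda=D_{\max}-5\kappa$, where $\kappa>0$. The chain forgets boundary conditions geometrically. We can therefore fix $k\ge\ell$ such that, given any values of the surrounding source symbols, every fixed reproduction of $k$ consecutive symbols has mean distortion at least $k(D_{\max}-\kappa)$.

*Step 1: the code has smaller distortion on long intervals.* For $b\le m^*$, put $\Xi=\psi_{[1,b]}+\lambda d_{[1,b]}-\jmath^\lambda_b$. By (3), $\mathbb Ee^{-\Xi}\le1$. By (10), $\mathbb E\Xi\le B+1$. Hence $\mathbb E|\Xi|\le C$. The negative part of $\psi_{[1,b]}$ has mean at most $1$, so Lemma 1(b) gives
$$\mathbb P\big(d_{[1,b]}>b(D_{\max}-4\kappa)\big)\le C/\sqrt b.\tag{13}$$

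*Step 2: every local pattern remains possible.* Let $\pi_t^w$ be the conditional law of $V_{(t,t+k]}$ given $Z$ and the $w$ source symbols on each side. We claim that there is $c_1>0$ such that, for every fixed $w$,
$$\mathbb P\Big(\min_v\pi^w_t(v)<c_1\Big)\to0.\tag{14}$$

Condition on the phase and label one block $[1,n]$. Let $Q_y$ be the probability law proportional to $P(v)e^{\jmath^\lambda_n(v)-\lambda d(v,y)}$. By (2) and (3),
$$\mathbb E\,\mathrm{KL}\big(P_{V^n|Z}\,\|\,Q_{\hat V^n}\big)\le e_n+2B.\tag{15}$$
Changing one symbol changes $Q_y$ by a factor of at most $e^{2B+2\lambda}$. Thus every conditional law of $k$ symbols under $Q_y$ has all its entries at least $2c_1:=(|\mathcal V|e^{2B+2\lambda})^{-k}$.

Write the left side of (15) as $\sum_s\delta_s$ by the chain rule. Let $\pi'_t$ be the conditional law of $V_{(t,t+k]}$ given $Z$, $V_{[1,t]}$ and $V_{(t+k,t+k+w]}$. Its mean divergence from the corresponding conditional law under $Q_{\hat V^n}$ is at most $\delta_{t+1}+\dots+\delta_{t+k+w}$. Averaged over $t$, this tends to zero.

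By Pinsker's inequality, the average of $\mathbb E(2c_1-\min\pi'_t)^+$ also tends to zero. The function $\pi\mapsto(2c_1-\min\pi)^+$ is convex, so Jensen's inequality transfers the conclusion to $\pi^w_t$. A window meets a block boundary with probability $o(1)$. This proves (14).

*Step 3: many nearly independent pieces.* Let $K$ be a large fixed integer. The constants in this step do not depend on $K$.

The mean entropy $a(w)$ of $\pi^w_t$ is nonincreasing in $w$ and lies in $[0,k\ln|\mathcal V|]$. Hence some $w=kK^{3i}$, with $0\le i\le K^2k\ln|\mathcal V|$, satisfies
$$a(w)-a(b)\le K^{-2},\qquad\text{where }b=K^3w.$$
In particular, $b$ is bounded independently of $n$.

Choose $t_1,\dots,t_K$ independently and uniformly from $[0,b-1]$. With probability $1-O(1/K)$, the windows $(t_i-w,t_i+k+w]$ are disjoint and lie in $[1,b]$. By Chebyshev's inequality and (13), we can fix such positions for which the set $S^*=\bigcup_i(t_i,t_i+k]$ satisfies
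$$\mathbb P\big(d_{S^*}>Kk(D_{\max}-3\kappa)\big)\le C/K.\tag{16}$$

Put $X=(Z,V_{[1,b]\setminus S^*})$. Let $\pi$ be the law of $V_{S^*}$ given $X$, and let $\tilde\pi=\prod_i\pi^w_{t_i}$. Then
$$\mathbb E\,\mathrm{KL}(\pi\|\tilde\pi)=Ka(w)-H(V_{S^*}\mid X)\le K\big(a(w)-a(b)\big)\le1/K.$$
So the mean total variation distance between $\pi$ and $\tilde\pi$ is $O(K^{-1/2})$. The same bound holds for $\mathbb P(|\ln(\pi/\tilde\pi)|>1)$.

Let $P_i$ be the source law of the $i$th piece given its neighbouring symbols, without conditioning on $Z$. The Markov property gives
$$\psi_{[1,b]}=\psi_{[1,b]\setminus S^*}+\sum_{i=1}^K\zeta_i+\ln\frac\pi{\tilde\pi},\qquad\zeta_i=\ln\frac{\pi^w_{t_i}}{P_i}\big(V_{(t_i,t_i+k]}\big).\tag{17}$$

By (16) and Chebyshev's inequality under $\tilde\pi$, the $\tilde\pi$-mean of $d_{S^*}$ is at most $Kk(D_{\max}-2\kappa)$, except with probability $O(K^{-1/2})$. Each $P_i$ gives mean distortion at least $k(D_{\max}-\kappa)$. Outside the exceptional event, at least $K\kappa/2$ indices therefore have total variation distance at least $\kappa/2$ between $\pi^w_{t_i}$ and $P_i$.

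For each such index, $\zeta_i$ has a value at most $0$ and a value at least $\ln(1+\kappa/2)$. By (14), except with probability $o(1)$, each of these values has $\pi^w_{t_i}$-probability at least $c_1$. Apply (12) under $\tilde\pi$, with $l=\frac12\ln(1+\kappa/2)$, and use (17). For every $L\ge2$, this gives
$$\mathbb E\,\mathcal Q_{2L}(\psi_{[1,b]}\mid Z)\le CL/\sqrt K+o(1).\tag{18}$$
Given $L$ and $\delta>0$, choose $K$ so that (18) is at most $\delta$ for large $n$. Let $b_0$ be the resulting bound on $b$.

*Step 4: longer intervals and additional conditioning.* Take an interval $S'\subset S$ of length $b$, and put $G'=(S\cup G)\setminus S'$. The difference $\psi_{S|G}-\psi_{S'|G'}$ is a function of $(Z,V_{G'})$.

Let $x=\mathbb E\mathcal Q(\psi_{S|G}\mid Z,V_G)$. By (11), $\psi_{S'}$ lies within $L$ of some function of $(Z,V_{G'})$ with probability at least $x-C/L$. If $V_{S'}$ and $V_{G'}$ were conditionally independent given $Z$, this event would have probability at most $\delta$. Data processing therefore gives
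$$(x-C/L)\ln(1/\delta)\le I(V_{S'};V_{G'}\mid Z)+\ln2\le C.$$
Taking $L$ large and $\delta$ small yields $x\le\eta$. ∎

### C. Growth of the spread

We now iterate over scales. For this we need a measure of spread that works with (12) and tolerates a bounded amount of dependence. Suppose that $\xi$ takes finitely many values given $X$, and define
$$\mathsf S(\xi\mid X)=\sup_\Lambda\ \mathbb E\big[-\ln\mathcal Q(\xi\mid X,\Lambda)\big],$$
where the supremum is over discrete auxiliary variables $\Lambda$. This adapts the spoiling-knowledge device of [17]. A closely related quantity is Li's layered entropy [18].

**Lemma 10.** *The following hold with an absolute constant $C$, where $X'$ is discrete.*

*(a) $0\le\mathsf S(\xi\mid X,X')\le\mathsf S(\xi\mid X)\le H(\lfloor\xi\rfloor\mid X)$.*

*(b) $\mathsf S(\xi'\mid X)\ge\mathsf S(\xi\mid X)-\ln(1+\mathbb E|\xi'-\xi|)-C$.*

*(c) $\mathsf S(\xi\mid X,X')\ge\mathsf S(\xi\mid X)-2I(\xi;X'\mid X)-C$.*

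*(d) Suppose that $\mathbb E\mathcal Q(\xi_i\mid X)\le\eta$ for $i\le K$, and that $\sum_iH(\xi_i\mid X)-H(\xi_1,\dots,\xi_K\mid X)\le\Gamma$. Then*
$$\mathsf S\Big(\sum_i\xi_i\,\Big|\,X\Big)\ge\frac1K\sum_i\mathsf S(\xi_i\mid X)+\Big(\frac12-2\eta\Big)\ln K-2\Gamma-C.$$

The proof is in Appendix C.

**Lemma 11.** *For every $\epsilon>0$ and all large $n$, some $m\le m^*$ satisfies*
$$H(\lfloor\psi_{[1,m]}\rfloor\mid Z)\ge(\tfrac12-\epsilon)\ln n.$$

*Proof.* We alternate blocks and gaps, as in Bernstein's method. Fix $\eta$ and $K$, and take $b_0\ge\ell$ from Lemma 9. Put $s(b)=\mathsf S(\psi_{[1,b]}\mid Z)$.

Let $b\ge b_0$ and $b'=(2K+1)b\le m^*$. Cut $[1,b']$ into consecutive intervals $G_0,S_1,G_1,\dots,S_K,G_K$ of length $b$. Put $G=\bigcup_iG_i$, $X=(Z,V_G)$ and $\xi_i=\psi_{S_i|G}$. Under the source law, the blocks $V_{S_i}$ are independent given $V_G$. Hence
$$\psi_{[1,b']}=\psi_G+\sum_i\xi_i+\rho,\qquad\rho=\ln\frac{P(V_{S_1},\dots,V_{S_K}\mid X)}{\prod_iP(V_{S_i}\mid X)}.$$

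Let $\Gamma=\mathbb E\rho=\sum_iI(V_{S_i};V_{S_1},\dots,V_{S_{i-1}}\mid X)$. Its $i$th term is at most the mutual information between the parts of $[1,b']$ to the left and to the right of $G_{i-1}$, given $Z$ and $V_{G_{i-1}}$. If these parts have lengths $x$ and $x'$, that mutual information equals
$$\Phi(x+b)+\Phi(b+x')-\Phi(b)-\Phi(b')\le\Phi(b')-\Phi(b).$$
Thus $\Gamma\le K(\Phi(b')-\Phi(b))$.

By (11) and Lemma 10(b) and (c), we have $\mathsf S(\xi_i\mid X)\ge s(b)-C$. The term $\psi_G$ is a function of $X$, and $\mathbb E|\rho|\le\Gamma+1$. Lemmas 9 and 10 now give
$$s(b')\ge s(b)+\big(\tfrac12-2\eta\big)\ln K-C-3K\big(\Phi(b')-\Phi(b)\big),\tag{19}$$
where $C$ does not depend on $K$ or $\eta$.

Starting from $b_0$, we can apply (19) a total of $(1+o(1))\ln n/\ln(2K+1)$ times. The last terms telescope, and by (10) their sum is at most $3K(B+1)$. Choose $\eta$ small and $K$ large, and apply Lemma 10(a). ∎

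### D. Proof of Lemma 8

Let $S=[1,m]$ be the interval from Lemma 11, and put
$$V'=V_{\mathbb Z\setminus S},\qquad\chi=\ln\frac{P(V_S\mid V',Z)}{P(V_S\mid Z)}.$$
Let $\mathcal E$ be the event that $S$ lies within a single block and that the output of this block is flat. It is determined by $Z$, and $\mathbb P(\mathcal E)\to1$.

We first bound the dependence between $V_S$ and $V'$ from above. Fix a phase for which $S$ lies in one block, and label that block $[1,n]$. Then $S$ cuts it into three intervals $T_1,T_2,T_3$, possibly empty. Each satisfies $I(V_{T_i};U)+\lambda\mathbb Ed_{T_i}\ge|T_i|F$. Together with (2), this gives
$$I(V_S;V_{[1,n]\setminus S}\mid U)\le I(V^n;U)-\sum_iI(V_{T_i};U)+2B\le e_n+2B.$$
The source symbols outside the block add at most $2B$ to this mutual information. Given those symbols, the outputs of the other blocks add nothing. Since $\mathbb E[\chi\mid Z]\ge0$, we conclude that
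$$\mathbb E[\chi\,\mathbb 1_{\mathcal E}]\le e_n+4B.\tag{20}$$

We next bound the same quantity from below. For every value $z$ of $Z$, we have $\mathbb E[|\psi_S|\mid Z=z]\le Cm$, so $H(\lfloor\psi_S\rfloor\mid Z=z)\le\ln m+C$. Lemma 11 therefore gives
$$H(\lfloor\psi_S\rfloor\mid Z,\mathcal E)\ge\big(\tfrac12-\epsilon-o(1)\big)\ln n.\tag{21}$$

On $\mathcal E$, the probability $P(v_S\mid V',Z)$ is proportional to $P(v_S\mid V')$ times the likelihood of the block's output. By (2), $P(v_S\mid V')/P(v_S)$ is bounded above and below by positive constants. Flatness then shows that
$$\psi_S+\chi=\ln\frac{P(V_S\mid V',Z)}{P(V_S)}$$
lies within a constant of a function of $(V',Z)$. Hence, using (20) and $e_n\le\ln n$,
$$H(\lfloor\psi_S\rfloor\mid V',Z,\mathcal E)\le\ln\big(1+\mathbb E[|\chi|\mid\mathcal E]\big)+C\le\ln\ln n+C.\tag{22}$$

Combining (20)–(22) with data processing,
$$e_n+4B\ge\mathbb P(\mathcal E)\,I(\lfloor\psi_S\rfloor;V'\mid Z,\mathcal E)\ge\big(\tfrac12-\epsilon-o(1)\big)\ln n.$$
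Since $\epsilon$ is arbitrary, Lemma 8 follows. ∎

## Appendix A. Proof of Lemma 1

(a) By (2), $P$ is at most $e^{BK}$ times the product of its marginals on the $K$ intervals. Applying (3) on each interval gives the first inequality. Averaging it over $y\sim q_m$ gives the second. Averaging (3) over the product of the intervals' optimal output distributions gives the third.

(b) Apply Jensen's inequality to the second bound in (a), with $K$ intervals of length $m$. This gives $KF_m-F_{Km}\le BK$. Letting $K\to\infty$ proves $F_m\le mF+B$, which is a form of the bound in [10].

Changing one source symbol changes $\jmath^\mu_m$ by at most $\mu$. Two copies of the chain with arbitrary initial conditions can be coupled with a bounded expected number of disagreements. This proves the bound on the conditional mean. It also shows that the Doob martingale of $\jmath^\mu_m$ has bounded increments, which gives the $L^p$ bound.

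(c) Condition on the source through the end of interval $k$. The law of interval $k+r$ then has density $1+O(\theta^r)$ with respect to its unconditional law, for some $\theta<1$. The Doob martingale of $\sum_k\xi_k$ therefore has increments of $L^p$ norm at most $C\max_k\|\xi_k\|_p$. Burkholder's inequality completes the proof. ∎

## Appendix B. Proof of Lemma 5

Assumption (A3) gives $F'(\lambda)=D$, which settles the case $t=0$. Let $\nu=-F''$, a positive measure of total mass at most $1$.

The convex function $t\mapsto F(\lambda)+tD-F(\lambda+t)$ lies between $0$ and $At^2$ near zero. Its one-sided derivatives are therefore $O(|t|)$. Hence there is $A_1$ with $\nu([\lambda-s,\lambda+s])\le A_1s$ for all $s>0$.

Let $t\ne0$ be small. The restriction of $\nu$ to $[\lambda-3|t|,\lambda+3|t|]$ has mass at most $3A_1|t|$. By the weak-type Hardy–Littlewood maximal inequality, some $\mu$ between $\lambda+t$ and $\lambda+2t$ satisfies
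$$\nu([\mu-s,\mu+s])\le CA_1s\qquad\text{for all }s\le|t|.$$
For $s>|t|$ the same bound holds, because $[\mu-s,\mu+s]\subset[\lambda-3s,\lambda+3s]$.

It follows that $F$ is differentiable at $\mu$. Integrating the bound gives the quadratic inequality in the definition of regularity, with a uniform constant. Finally, $R_\mu\to R(D)>0$ as $\mu\to\lambda$. ∎

## Appendix C. Proof of Lemma 10

Part (a) follows by absorbing $X'$ into $\Lambda$, and by noting that $\mathcal Q(\xi)$ is at least the largest atom of $\lfloor\xi\rfloor$.

For (b), adjoin $\Delta=\lfloor\xi'-\xi\rfloor$ to $\Lambda$. Then
$$\mathcal Q(\xi'\mid X,\Lambda,\Delta)\le\frac{2\,\mathcal Q(\xi\mid X,\Lambda)}{P(\Delta\mid X,\Lambda)},$$
so the loss is at most $H(\Delta)+\ln2$.

Parts (c) and (d) use a change of measure. Suppose that, given $X$, the variable $\xi$ is a function of a finite-valued variable with conditional law $\pi$. Let $\tilde\pi$ be another law determined by $X$, and let $\mathcal Q_{\tilde\pi}(\xi)$ be the concentration of $\xi$ under it. With $\Delta=\lceil\ln^+(\pi/\tilde\pi)\rceil$, we have
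$$\mathcal Q(\xi\mid X,\Delta)\le\frac{e^\Delta\,\mathcal Q_{\tilde\pi}(\xi)}{P(\Delta\mid X)}.$$
Since $\mathbb E\Delta\le\mathbb E\,\mathrm{KL}(\pi\|\tilde\pi)+2$, it follows that
$$\mathsf S(\xi\mid X)\ge\mathbb E[-\ln\mathcal Q_{\tilde\pi}(\xi)]-2\,\mathbb E\,\mathrm{KL}(\pi\|\tilde\pi)-C.\tag{23}$$

For (c), take any auxiliary variable $\Lambda$ for $(\xi,X)$, and generate it independently of $X'$ given $(\xi,X)$. Apply (23) with side information $(X,X',\Lambda)$ and $\tilde\pi=P_{\xi|X,\Lambda}$. The mean divergence is $I(\xi;X'\mid X,\Lambda)\le I(\xi;X'\mid X)$. Now use (a) and take the supremum over $\Lambda$.

For (d), choose auxiliary variables $\Lambda_i$ that attain $\mathsf S(\xi_i\mid X)$ to within $1$. Given $X$, merge into one value all values of $\Lambda_i$ for which the conditional concentration exceeds $\frac12$. This loses at most $\ln2$.

Let $x_i=\mathcal Q(\xi_i\mid X,\Lambda_i)$ after merging. Only the merged value can have $x_i>\frac12$, and in that case its conditional probability is at most $2\mathcal Q(\xi_i\mid X)$. Hence $\mathbb P(x_i>\frac12)\le2\eta$. With probability at least $1-4\eta$, at least half of the $x_i$ are therefore at most $\frac12$.

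Generate the $\Lambda_i$ conditionally independently, each from $(X,\xi_i)$, and put $\tilde\pi=\prod_iP_{\xi_i|X,\Lambda_i}$. By the chain rule, the law of $(\xi_i)_i$ given $X$ and all the $\Lambda_i$ has mean divergence at most $\Gamma$ from $\tilde\pi$.

Under $\tilde\pi$, the concentration of $\sum_i\xi_i$ is always at most $\min_ix_i\le(\prod_ix_i)^{1/K}$. Suppose now that at least half of the $x_i$ are at most $\frac12$, and order them as $x_{(1)}\le\dots\le x_{(K)}$. For $j\le\lceil K/2\rceil$, applying (12) to the first $j$ variables bounds the concentration of the whole sum by $Cx_{(j)}/\sqrt j$. Taking the geometric mean over these $j$ gives
$$\mathcal Q_{\tilde\pi}\Big(\sum_i\xi_i\Big)\le\frac C{\sqrt K}\Big(\prod_ix_i\Big)^{1/K}.$$
Take logarithms and expectations, and apply (23) and (a). This proves (d). ∎

## References

[1] B. P. Tunstall, *Synthesis of Noiseless Compression Codes*, Ph.D. dissertation, Georgia Institute of Technology, 1967.

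[2] S. A. Savari and R. G. Gallager, "Generalized Tunstall codes for sources with memory," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

[3] J. Ziv, "Variable-to-fixed length codes are better than fixed-to-variable length codes for Markov sources," *IEEE Trans. Inf. Theory*, vol. 36, 1990.

[4] L. V. Truong and V. Y. F. Tan, "The optimal compression rate of variable-to-fixed length source coding with a non-vanishing excess-distortion probability," arXiv:1803.06786, 2018.

[5] N. Iri, "Universal variable-to-fixed length lossy compression at finite blocklengths," arXiv:2211.12539, 2022.

[6] R. J. Pilc, "The transmission distortion of a source as a function of the encoding block length," *Bell Syst. Tech. J.*, vol. 47, 1968.

[7] Z. Zhang, E.-H. Yang and V. K. Wei, "The redundancy of source coding with a fidelity criterion—Part one: Known statistics," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

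[8] Y. Fan, "Exact redundancy under average and almost-sure distortion constraints," arXiv:2611.19729, 2026.

[9] R. M. Gray, "Rate distortion functions for finite-state finite-alphabet Markov sources," *IEEE Trans. Inf. Theory*, vol. 17, 1971.

[10] A. D. Wyner and J. Ziv, "Bounds on the rate-distortion function for stationary sources with memory," *IEEE Trans. Inf. Theory*, vol. 17, 1971.

[11] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[12] E. Tasci and V. Kostina, "Dispersion of Gaussian sources with memory," arXiv:2602.09176, 2026.

[13] B. Krishnamachari, "A block hierarchy for rate-distortion and dispersion of binary Markov sources," arXiv:2603.07435, 2026.

[14] S. M. Sriramu and A. B. Wagner, "Optimal redundancy in exact channel synthesis," in *Proc. IEEE Int. Symp. Inf. Theory*, 2024.

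[15] I. Csiszár, "On an extremum problem of information theory," *Studia Sci. Math. Hungar.*, vol. 9, 1974.

[16] H. Kesten, "A sharper form of the Doeblin–Lévy–Kolmogorov–Rogozin inequality for concentration functions," *Math. Scand.*, vol. 25, 1969.

[17] C. H. Bennett, G. Brassard, C. Crépeau and U. M. Maurer, "Generalized privacy amplification," *IEEE Trans. Inf. Theory*, vol. 41, 1995.

[18] C. T. Li, "Discrete layered entropy, conditional compression and a tighter strong functional representation lemma," preprint, 2025.
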